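# Number versus Speed of Control Agents in Transport Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a population in $\mathbb R^d$, $d\ge2$, driven through Lipschitz, possibly time-dependent, kernels by a distribution of control agents with a fixed speed bound. We ask how well its evolution can be reproduced by at most $N$ point agents of variable mass under a speed limit $L$, where speeds are measured in the bounded Lipschitz metric. For $N$ and $L$ above a constant, the order of the worst-case Wasserstein error depends only on $n=N^{1+1/d}L$. It is $n^{-1}\sqrt{\log n}$ in the plane and $n^{-1/2-1/d}$ for $d\ge3$. For agents of constant mass and bounded individual speed, the worst-case error is instead at least of order $N^{-1/2-1/d}$.

## 1. Introduction

A crowd $\rho$ which reacts to itself through a kernel $K$, and to a distribution $\nu$ of stewards through a kernel $H$, evolves according to

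$$\partial_t\rho=-\operatorname{div}_x\big((K*\rho+H*\nu)\rho\big),\qquad \rho(0)=\rho_0. \tag{1.1}$$

Bongini and Buttazzo [9] take $\nu$ as the control and prove that optimal controls exist. In their model $\nu$ need not solve any equation. It is any curve of positive measures of bounded mass that is Lipschitz for a weak* metric, and its Lipschitz constant is a *speed limit*. One of the costs they propose counts the atoms of $\nu(t)$, that is, the *number of agents* on duty.

We ask at what rate these two resources can be exchanged. Take a control $\nu$ with a fixed speed bound $L_0$. Replace it by the best control with at most $N$ atoms at each time and speed at most $L$, and measure the change in the crowd in the distance $\mathcal W_1$ or $\mathcal W_2$, uniformly in time. We prove that, for $d\ge2$ and $N,L$ above a constant, the worst-case error has order

$$\omega\big(N^{1+1/d}L\big),\qquad\text{where}\quad \omega(n)=\begin{cases}n^{-1}\sqrt{\log n}&\text{if }d=2,\\ n^{-1/2-1/d}&\text{if }d\ge3.\end{cases} \tag{1.2}$$

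Here speed refers to the bounded Lipschitz metric. The worst case is over $\rho_0$, $\nu$ and the kernels admitted in [9], which are Lipschitz in space and may depend on time. In particular:

- multiplying $N$ by $k$ has the same effect on the order of the error as multiplying $L$ by $k^{1+1/d}$;
- at a fixed, sufficiently large speed the error has order $N^{-3/2}\sqrt{\log N}$ in the plane and $N^{-10/9}$ in space.

These rates rely on the freedom, granted in [9], to transfer mass from one agent to another. We show that agents of constant mass and bounded individual speed cannot do better in the worst case than $N^{-1}$ and $N^{-5/6}$, respectively.

Crowd control by finitely many leaders is studied in [2, 12, 19], and the limit from leaders to a leader density in [3]. For a control that is constant in time, quantization and the usual stability estimate give an error $N^{-1/d}$, while independent sampling gives $N^{-1/2}$. Stratified sampling [17] gives $N^{-1/2-1/d}$, which is also the rate of [20] for Lipschitz dictionaries. These methods do not address a speed limit, and (1.2) improves on all of them by a power of $N$.

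Time averaging is exploited in the rounding of relaxed controls with finitely many modes [18, 21] and in neural differential equations [13]; see [4] for a trade-off between width and depth. There the resource is the number of switches, and the distance covered by a switch is free. The approximation of a fixed measure by a curve of given length, without dynamics, is treated in [11]. We know of no earlier estimate for (1.1) involving both $N$ and $L$.

The main external tool is the subgaussian form [16] of Banaszczyk's theorem on signed series [6]. We combine it with repeated halving, a device used for quadrature in [7, 10]. The planar logarithm has the same origin as in optimal matching, from which we borrow a smoothing argument [8] and a stopping argument [1].

Section 2 describes the model, and Section 3 states the problem and the results. The upper and lower bounds are proved in Sections 4 and 5 and applied to optimal control in Section 6. The probabilistic tools are proved in the Appendix.

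## 2. Preliminaries

### 2.1. Distances between measures

Fix $d\ge2$, a nonempty bounded open set $\Omega\subset\mathbb R^d$, and $\ell,L_0>0$. The time horizon and the maximal mass of the controls are normalized to $1$. The letters $c,C,C_0,\dots$ denote positive constants depending only on $d,\Omega,\ell,L_0$, and $a\asymp b$ means $ca\le b\le Ca$.

We write $\mathcal W_1\le\mathcal W_2$ for the Wasserstein distances. For a function $f$ and a signed measure $\zeta$ on $\overline\Omega$, set

$$\|f\|_{BL}=\max\{\sup|f|,\operatorname{Lip}f\},\qquad \|\zeta\|_*=\sup\Big\{\int f\,d\zeta:\ \|f\|_{BL}\le1\Big\}.$$

The norm $\|\cdot\|_*$ metrizes weak* convergence on the set $\mathcal M_1$ of positive measures on $\overline\Omega$ with mass at most $1$. A *control* is a continuous curve $\nu:[0,1]\to\mathcal M_1$. It belongs to $\mathrm{Lip}_L$ if $\|\nu(t)-\nu(t')\|_*\le L|t-t'|$ for all $t,t'$.

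### 2.2. The model

**Definition 2.1.** A kernel $g:[0,1]\times\mathbb R^d\to\mathbb R^d$ belongs to $\mathrm{Adm}_\ell$ if it is measurable in $t$, is $\ell$-Lipschitz in $x$, and satisfies $|g(t,x)|\le\ell(1+|x|)$. A *datum* consists of $K,H\in\mathrm{Adm}_\ell$, a probability measure $\rho_0$ on $\overline\Omega$, and a reference control $\nu\in\mathrm{Lip}_{L_0}$.

We solve (1.1) in $\mathbb R^d$, without boundary conditions. Every control $\mu$ gives a unique solution $\rho^\mu(t)=X^\mu(t,\cdot)_\#\rho_0$, where $X^\mu$ is the flow of $K*\rho^\mu+H*\mu$; see [9, Theorem 3.3] and [5, Chapter 8].

Given a datum, let $\|\cdot\|$ be the norm of $L^2(\rho_0;\mathbb R^d)$ and put

$$G(t,y)(x)=H\big(t,X^\nu(t,x)-y\big),\qquad S_\mu(t)=\int_0^t\!\!\int G(r,y)\,d\big(\mu(r)-\nu(r)\big)(y)\,dr.$$

**Lemma 2.2.** *The function $G(t,y)(x)$ is bounded by $C$ and is $C$-Lipschitz in $(x,y)\in\overline\Omega\times\overline\Omega$. For every control $\mu$,*

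$$\sup_t\mathcal W_2\big(\rho^\mu(t),\rho^\nu(t)\big)\le e^{3\ell}\sup_t\|S_\mu(t)\|.$$

*Proof.* The velocity field is $2\ell$-Lipschitz, so $X^\nu(t,\cdot)$ is $e^{2\ell}$-Lipschitz. The growth condition and Gronwall's lemma bound it on $\overline\Omega$. This proves the first claim.

Let $e(t)=\|X^\mu(t)-X^\nu(t)\|$, which dominates $\mathcal W_2(\rho^\mu(t),\rho^\nu(t))$. Subtracting the integral equations of the two flows gives $e(t)\le\|S_\mu(t)\|+3\ell\int_0^te(r)\,dr$. Apply Gronwall's lemma again. ∎

## 3. The class of atomic controls

**Definition 3.1.** The class $\mathcal A(N,L)$ consists of all $\mu\in\mathrm{Lip}_L$ such that every $\mu(t)$ is supported on at most $N$ points. Its subclass $\mathcal B(N,L)$ consists of the controls $\sum_{i=1}^Nm_i\delta_{y_i(t)}$ with constant masses $m_i\ge0$ and $L$-Lipschitz curves $y_i$.

As in the general problem of [9], the initial value of the control is free.

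**Problem 1.** For $p=1,2$, find the order of

$$\mathcal E_p(N,L)=\sup_{\text{data}}\ \inf_{\mu\in\mathcal A(N,L)}\ \sup_{t\in[0,1]}\mathcal W_p\big(\rho^\mu(t),\rho^\nu(t)\big).$$

The next two theorems show that $\mathcal E_p(N,L)\asymp\omega(N^{1+1/d}L)$ for $N,L\ge C_0$.

**Theorem 3.2.** *There is $C_0\ge2$ such that, for all $N,L\ge C_0$ and every datum, some $\mu\in\mathcal A(N,L)$ satisfies*

$$\sup_t\mathcal W_2\big(\rho^\mu(t),\rho^\nu(t)\big)\le C\,\omega\big(N^{1+1/d}L\big).$$

**Theorem 3.3.** *For all $N\ge1$ and $L\ge2$ there is a datum, with $K=0$ and $\nu$ constant in time, such that every $\mu\in\mathcal A(N,L)$ satisfies*

$$\mathcal W_1\big(\rho^\mu(1),\rho^\nu(1)\big)\ge c\,\omega\big(N^{1+1/d}L\big).$$

The parameter $N^{1+1/d}L$ counts handovers. Passing a mass $1/N$ to an agent at distance $N^{-1/d}$ costs $N^{-1-1/d}$ in the norm $\|\cdot\|_*$, and the total budget is $L$. An agent of constant mass must instead cross the space in between, and it disturbs the crowd on the way.

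**Theorem 3.4.** *For all $N\ge1$ and $L>0$ there is a datum, with $K=0$ and $\nu$ constant in time, such that every $\mu\in\mathcal B(N,L)$ satisfies*

$$\mathcal W_1\big(\rho^\mu(1),\rho^\nu(1)\big)\ge c\min\big\{N^{-1/2-1/d},\ N^{-2/d}L^{-1}\big\}.$$

**Remark 3.5.** For constant $\nu$, motionless agents achieve the error $CN^{-1/2-1/d}$ by stratified sampling. Split $\nu$ into at most $N$ pieces of mass at most $C/N$ and diameter at most $CN^{-1/d}$, draw one point from each independently, and estimate the variance in Lemma 2.2. Hence, in the worst case over constant $\nu$, walking at speed $L\le N^{1/2-1/d}$ gives the same order as standing still.

## 4. The upper bound

We need a way of sampling that keeps one prescribed family of partial sums very small, while all other sums concentrate as they would under independence. The proof is in the Appendix.

**Proposition 4.1.** *Let $p\ge2$, and let $\Lambda_1,\dots,\Lambda_p$ be probability measures on finite sets $\mathcal Y_1,\dots,\mathcal Y_p$. For $y\in\mathcal Y_\alpha$, let $F_\alpha(y):\overline\Omega\to\mathbb R^d$ satisfy $\|F_\alpha(y)\|_{BL}\le1$. There are jointly distributed random variables $Y_\alpha$ with laws $\Lambda_\alpha$ such that:*

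*(a)* $\mathbb E\max_{q\le p}\big\|\sum_{\alpha\le q}\big(F_\alpha(Y_\alpha)-\mathbb EF_\alpha(Y_\alpha)\big)\big\|\le Cp\,\omega(p)$;

*(b) for all real functions $g_\alpha$ with zero $\Lambda_\alpha$-mean,* $\mathbb E\exp\sum_\alpha g_\alpha(Y_\alpha)\le\exp\big(C\sum_\alpha\|g_\alpha\|_\infty^2\big)$;

*(c) for all functions $0\le g_\alpha\le c$,* $\mathbb E\exp\sum_\alpha g_\alpha(Y_\alpha)\le\exp\big(4\sum_\alpha\mathbb Eg_\alpha(Y_\alpha)\big)$.

Fix a datum, an integer $N\ge1$, and $L\ge2$. We construct a control in $\mathcal A(CN,CL)$. Put

$$h=N^{-1/d},\qquad\tau=h/L,\qquad n=N/\tau=N^{1+1/d}L.$$

### 4.1. Localization of the reference control

Let $\sigma$ be the power of $1/2$ with $1/(2n)<\sigma\le1/n$, and let $t_k=k\sigma$ for $0\le k\le1/\sigma$. Choose finitely supported $\nu_k\in\mathcal M_1$ with $\|\nu_k-\nu(t_k)\|_*\le\sigma$. Let $\Pi_k$ be the piecewise affine hat functions with nodes $t_k$, and let $\bar\nu=\sum_k\Pi_k\nu_k$. Then

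$$\|\nu_{k+1}-\nu_k\|_*\le C\sigma,\qquad\|\bar\nu(t)-\nu(t)\|_*\le C\sigma. \tag{4.1}$$

Let $\varphi_i$, $i\in h\mathbb Z^d$, be the multilinear hat functions of the grid, with supports $Q_i=i+[-h,h]^d$. We keep the at most $CN$ indices for which $Q_i$ meets $\overline\Omega$, and choose $z_i\in Q_i\cap\overline\Omega$. Write

$$\varphi_i\nu_k=m_i^k\pi_i^k,$$

where $\pi_i^k$ is a probability measure, taken to be $\delta_{z_i}$ if $m_i^k=0$.

**Lemma 4.2.** *For every $k$,*

$$h\sum_i|m_i^{k+1}-m_i^k|+\Big\|\sum_i(m_i^{k+1}-m_i^k)\delta_{z_i}\Big\|_*+\sum_im_i^k\,\mathcal W_1(\pi_i^k,\pi_i^{k+1})\le C\sigma.$$

*Proof.* If each $f_i$ is $1$-Lipschitz on $\mathbb R^d$ and bounded by $Ch$ on $Q_i$, then $\|\sum_i\varphi_if_i\|_{BL}\le C$. We test (4.1) with such functions.

For the first term take $f_i=\pm h$. For the second, extend a test function $f$ to a $1$-Lipschitz function on $\mathbb R^d$, and use the identity $\sum_if(z_i)\varphi_i=f+\sum_i\varphi_i(f(z_i)-f)$ on $\overline\Omega$. For the third, let $f_i$ be a Kantorovich potential for $(\pi_i^k,\pi_i^{k+1})$ with $\int f_i\,d\pi_i^{k+1}=0$. Then $|f_i|\le Ch$ on $Q_i$, and

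$$m_i^k\,\mathcal W_1(\pi_i^k,\pi_i^{k+1})=\int\varphi_if_i\,d(\nu_k-\nu_{k+1}).\qquad∎$$

### 4.2. A random schedule

Let $\psi_a$, $0\le a\le\lceil1/\tau\rceil$, be the hat functions in time with nodes $a\tau$. A *shift* is a triple $\alpha=(a,i,j)$, with $j\ge0$ an integer. Its weights are

$$w_\alpha^k=\psi_a(t_k)\,m_{ij}^k,\qquad m_{ij}^k=\min\big\{(m_i^k-j/N)_+,\,1/N\big\}.$$

Thus $w_\alpha^k\le1/N$ and $\sum_{a,j}w_{(a,i,j)}^k=m_i^k$. Discard the shifts whose weights all vanish. By Lemma 4.2, the number of remaining shifts with a given $a$ is at most

$$\sum_i\Big(1+N\max_{|t_k-a\tau|<\tau}m_i^k\Big)\le CN+N(1+C\tau/h)\le CN. \tag{4.2}$$

So there are at most $Cn$ shifts. We order them by increasing $a$, retaining null shifts if needed to have at least two.

For $\alpha=(a,i,j)$, let $\Lambda_\alpha$ be the law of a Markov chain $Y=(Y^k)_k$ in which $Y^k$ has law $\pi_i^k$ and consecutive positions are optimally coupled for $\mathcal W_1$. It is supported on finitely many paths, all contained in $Q_i\cap\overline\Omega$. Define

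$$F_\alpha^t(Y)=\int_0^t\sum_kw_\alpha^k\,\Pi_k(r)\,G(r,Y^k)\,dr.$$

Since $\sigma\le\tau$, the integrand vanishes for $|r-a\tau|\ge2\tau$. By Lemma 2.2, any two such paths $Y,Y'$ satisfy

$$\|F_\alpha^t(Y)\|_{BL}\le C/n,\qquad\sup_{\overline\Omega}|F_\alpha^t(Y)-F_\alpha^t(Y')|\le Ch/n. \tag{4.3}$$

Let $(Y_\alpha)$ be given by Proposition 4.1, applied to the functions $cnF_\alpha^1$. Set

$$\mu_k=\sum_\alpha w_\alpha^k\,\delta_{Y_\alpha^k},\qquad\bar\mu=\sum_k\Pi_k\mu_k.$$

Each $\mu_k$ has the same mass as $\nu_k$, has at most $CN$ atoms by (4.2), and satisfies $\mathbb E\mu_k=\nu_k$.

**Lemma 4.3.** $\mathbb E\sup_t\|S_{\bar\mu}(t)\|\le C\omega(n)$.

*Proof.* We have

$$S_{\bar\mu}(t)=S_{\bar\nu}(t)+\sum_\alpha\big(F_\alpha^t(Y_\alpha)-\mathbb EF_\alpha^t(Y_\alpha)\big),$$

and $\|S_{\bar\nu}(t)\|\le C\sigma$ by (4.1). Since $S_{\bar\mu}$ is $C$-Lipschitz in time and $\sigma\le C\omega(n)$, it suffices to consider $t=t_k$.

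The shifts with $(a+2)\tau\le t_k$ form an initial segment, and for them $F_\alpha^{t_k}=F_\alpha^1$. By Proposition 4.1(a), the expected maximum over $k$ of their contribution is at most $C\omega(n)$. The shifts with $(a-2)\tau\ge t_k$ contribute nothing.

Let $V_k$ be the contribution of the other shifts, of which there are at most $CN$. By (4.3) and Proposition 4.1(b), each component of $V_k(x)$ is subgaussian, so that

$$\mathbb E\exp\big(|V_k(x)|^2/v^2\big)\le2,\qquad v=Ch\sqrt N/n.$$

By Jensen's inequality the same bound holds with $\|V_k\|$ in place of $|V_k(x)|$. Therefore

$$\mathbb E\max_k\|V_k\|\le Cn^{-1}N^{1/2-1/d}\sqrt{\log n}\le C\omega(n),$$

where for $d\ge3$ we used $N\le n^{d/(d+1)}$. ∎

### 4.3. The speed limit

The paths $Y_\alpha$ may jump, so $\bar\mu$ may be too fast. For $k<l$ put

$$R_{kl}=\sum_\alpha w_\alpha^k\,|Y_\alpha^l-Y_\alpha^k|.$$

Each summand is at most $Ch/N=CL/n$.

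**Lemma 4.4.** *We have $\|\mu_l-\mu_k\|_*\le R_{kl}+C_1L(t_l-t_k)$ and $\mathbb ER_{kl}\le C(t_l-t_k)$.*

*Proof.* Write

$$\mu_l-\mu_k=\sum_\alpha w_\alpha^k(\delta_{Y_\alpha^l}-\delta_{Y_\alpha^k})+\sum_{\alpha=(a,i,j)}(w_\alpha^l-w_\alpha^k)(\delta_{Y_\alpha^l}-\delta_{z_i})+\sum_i(m_i^l-m_i^k)\delta_{z_i}.$$

The first sum has norm at most $R_{kl}$, and Lemma 4.2 controls the third. Since $m_{ij}^k$ is a nondecreasing function of $m_i^k$, the second has norm at most

$$Ch\Big(\sum_a|\psi_a(t_l)-\psi_a(t_k)|+\sum_i|m_i^l-m_i^k|\Big)\le C(h/\tau+1)(t_l-t_k).$$

This proves the first claim. With $\underline m_i=\min_{k\le r\le l}m_i^r$, we also have

$$\mathbb ER_{kl}\le\sum_i\underline m_i\sum_{k\le r<l}\mathcal W_1(\pi_i^r,\pi_i^{r+1})+Ch\sum_i(m_i^k-\underline m_i).$$

Both terms are at most $C(t_l-t_k)$ by Lemma 4.2. ∎

**Lemma 4.5.** *There is a random control $\mu$, always belonging to $\mathcal A(CN,CL)$, such that $\mathbb E\int_0^1\|\mu(t)-\bar\mu(t)\|_*\,dt\le C/n$.*

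*Proof.* Let $A\ge2C_1$ be a large constant. Call a dyadic interval $I=[t_k,t_l]$ *fast* if $R_{kl}>AL|I|$. Since $R_{kl}\le2\sqrt d$, we may assume that $[0,1]$ is not fast.

Starting from $[0,1]$, bisect an interval whenever it is longer than $\sigma$ and neither half is fast. No interval of the final partition is fast. Let $\mu$ interpolate affinely between the measures $\mu_k$ at the endpoints of this partition. Lemma 4.4 gives $\mu\in\mathcal A(CN,(A+C_1)L)$.

The difference $\mu-\bar\mu$ is affine between consecutive nodes. It therefore suffices to prove $\mathbb E\|\mu(t_q)-\mu_q\|_*\le C/n$ for every $q$. For a dyadic interval $I=[t_k,t_l]$ with midpoint $t_r$ and with $t_q$ in its interior, put

$$Z_I=R_{kr}+R_{rl}+R_{kq}+R_{ql}.$$

If $\mu(t_q)\ne\mu_q$, one such $I$ belongs to the final partition and has a fast half. Then $Z_I>AL|I|/2$, and

$$\|\mu(t_q)-\mu_q\|_*\le Z_I+C_1L|I|\le2Z_I.$$

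Consequently

$$\mathbb E\|\mu(t_q)-\mu_q\|_*\le2\sum_I\mathbb E\big[Z_I;\ Z_I>AL|I|/2\big]. \tag{4.4}$$

Put $x=n|I|\ge1$ and $\beta=c_1n/L$, with $c_1$ so small that Proposition 4.1(c) applies to $\beta Z_I$. By Lemma 4.4 and convexity of the exponential,

$$\mathbb E(e^{\beta Z_I}-1)\le e^{C_2x/L}-1\le L^{-1}e^{C_2x}.$$

Since $u\le e^{-u/2}(e^u-1)$ for $u\ge0$, the expectation indexed by $I$ in (4.4) is at most

$$\beta^{-1}e^{-c_1Ax/4}L^{-1}e^{C_2x}\le Cn^{-1}e^{-x},$$

provided $A$ is large enough. There is at most one $I$ of each length, so the sum is at most $C/n$. ∎

*Proof of Theorem 3.2.* By Lemma 2.2, $\|S_\mu(t)-S_{\bar\mu}(t)\|\le C\int_0^1\|\mu-\bar\mu\|_*\,dr$. Lemmas 4.3 and 4.5 therefore give a realization $\mu\in\mathcal A(C_3N,C_3L)$, with $C_3\ge1$, such that $\sup_t\|S_\mu(t)\|\le C\omega(n)$. Apply Lemma 2.2. Finally, replace $(N,L)$ by $(\lfloor N/C_3\rfloor,L/C_3)$ and take $C_0=2C_3$. ∎

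## 5. The lower bounds

The reference control will sit on a lattice with many more than $N$ sites. One member of the crowd detects agents that leave the lattice. The other members record, for each short time slot, which sites were left unattended.

We use two facts in the spirit of Kashin's theorem [15], both proved in the Appendix. Given $\varepsilon>0$, call $v\in\mathbb C^P$ *thin* if $|v_y|>\varepsilon/P$ for at most $\varepsilon P$ indices $y$.

**Lemma 5.1.** *There is an absolute constant $\varepsilon\in(0,1)$ with the following property. For every unitary $P\times P$ matrix $U$ there is a probability vector $\nu$ such that, whenever $a\in\mathbb R^P$ is thin, $U(a-\nu)$ is not thin.*

**Lemma 5.2.** *There is an absolute constant $q_0$ with the following property. If $q'\ge q_0q$, there is $A\in\{\pm1\}^{q'\times q}$ such that, for every $v\in\mathbb C^q$, at least $q'/8$ entries of $Av$ have modulus at least $|v|/3$.*

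### 5.1. Construction of the datum

The symbols $h,\tau$ are redefined in this section. We identify the first coordinate plane with $\mathbb C$. After a translation, $[-b,6b]^d\subset\Omega$ for some $b\in(0,1]$.

*The reference control.* Let $m$ be the least odd integer with $P:=m^d\ge2N/\varepsilon$. Put

$$h=b/m,\qquad\Gamma=h\{0,\dots,m-1\}^d,\qquad\kappa(z)=\exp\big(2\pi\mathrm i|z|^2/(mh^2)\big).$$

Since $m$ is odd, the matrix $U=(P^{-1/2}\kappa(z-y))_{z,y\in\Gamma}$ is a discrete Fourier matrix up to a permutation and unimodular diagonal factors. Hence it is unitary. Let $\nu=\sum_{y\in\Gamma}\nu_y\delta_y$ be given by Lemma 5.1.

*The crowd.* Fix $j_0\ge1$ with $4^{j_0d}\ge q_0$, and let $J\ge j_0$ be chosen later. A cube of *level* $j$ is a cube of the grid $s_j\mathbb Z^d$, where $s_j=4^{-j}h$. Write $s=s_{J+1}$. Let $\bar\rho$ be the uniform probability measure on the set $\mathcal X$ of centres of the level $J+1$ cubes in $[0,b]^d$. Take

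$$x_*=5be_1,\qquad\rho_0=\tfrac12\delta_{x_*}+\tfrac12\bar\rho,\qquad K=0.$$

Let $\theta$ be the piecewise affine function with values $0,-\frac12,1,-\frac12,0$ at $0,\frac14,\frac12,\frac34,1$. For a cube $I$, let $\theta_I$ be $\theta^{\otimes d}$ rescaled to $I$ and extended by zero.

The functions $\theta_I$, for $I\subset[0,b]^d$ of level at most $J$, are orthogonal in $L^2(\bar\rho)$. Indeed, $\theta$ is symmetric and has zero mean, also for the midpoint sums in question, so $\theta_I$ is orthogonal to every function that is affine in each variable on $I$. Every coarser $\theta_{I'}$ is such a function. Moreover, $\theta$ has mean $\pm\frac14$ on each quarter of $[0,1]$, so

$$16^{-d}\bar\rho(I)\le\int\theta_I^2\,d\bar\rho\le\bar\rho(I). \tag{5.1}$$

*The kernel.* Put $\tau=4^{-Jd}$ and $q_j=4^{(j-j_0)d}$. Since $\sum_{j=j_0}^Jq_j\tau\le1$, we can choose disjoint intervals $T_{jk}\subset[0,1]$ of length $\tau$, for $j_0\le j\le J$ and $1\le k\le q_j$. We call them *slots*. For a small constant $\eta\le2^{-8}$, set $\lambda(t)=\eta s_j$ on $T_{jk}$. Outside the slots set $\lambda=0$ and $H=0$.

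Let $A^j$ be the $4^{jd}\times q_j$ matrix of Lemma 5.2, with rows indexed by the level $j$ cubes $I\subset[0,h]^d$. Let $\Theta:\mathbb R^d\to\mathbb R^d$ act on each coordinate by collapsing the interval of radius $s/4$ around each point of $s(\mathbb Z+\frac12)$ to that point, and affinely in between. It is $2$-Lipschitz. For $t\in T_{jk}$ define $H=H^1+H^2$, where

$$H^1(t,\xi)=\lambda(t)\sum_{z\in\Gamma-\Gamma}\ \sum_I\kappa(z)\,A^j_{Ik}\,\theta_{z+I}(\Theta(\xi)),$$

$$H^2(t,\xi)=\Big(2\lambda(t)-\eta\big(\operatorname{dist}(\xi,x_*-\Gamma)-s/16\big)_+\Big)_+e_1.$$

The first term is supported in $[-2b,2b]^d$ and the second in $\{\xi_1\ge3b\}$. We have $|H^1|\le\lambda$ and $|H|\le2\lambda$, and the Lipschitz constant of $H$ is at most a dimensional multiple of $\eta$. Fix $\eta$ so that $H\in\mathrm{Adm}_\ell$.

Under any control, every point moves by at most

$$\int_0^12\lambda\,dt\le2\eta s_J\sum_{j\le J}4^{(j-J)(d-1)}\le16\eta s\le s/16. \tag{5.2}$$

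### 5.2. The response of the crowd

For $y\in\Gamma$ let $\chi_y(\xi)=\min\{1,(2-4|\xi-y|/h)_+\}$. The sets $\{\chi_y>0\}$ are disjoint. Given a control $\mu$, put $a_y(t)=\int\chi_y\,d\mu(t)$, and let $a^{jk}\in\mathbb R^\Gamma$ be the average of $a(t)$ over $T_{jk}$. Define

$$D(t,\xi)=\min\big\{\lambda(t),\,\eta(\operatorname{dist}(\xi,\Gamma)-s/8)_+\big\},\qquad\mathcal D=\int_0^1\!\!\int D(t,\xi)\,d\mu(t)(\xi)\,dt,$$

$$\Sigma(x)=\int_0^1\sum_{y\in\Gamma}H(t,x-y)\big(a_y(t)-\nu_y\big)\,dt\qquad(x\in\mathcal X).$$

Since $\lambda\le\eta h/4$, we have

$$D(t,\xi)\ge\lambda(t)/2\quad\text{whenever }\operatorname{dist}(\xi,\Gamma)\ge h/4. \tag{5.3}$$

**Lemma 5.3.** $\mathcal W_1(\rho^\mu(1),\rho^\nu(1))\ge c\big(\mathcal D+\|\Sigma\|_{L^1(\bar\rho)}\big)$.

*Proof.* The atoms of $\rho_0$ are $s$-separated. By (5.2), the atom of $\rho^\nu(1)$ nearest to $X^\mu(1,x)$ is $X^\nu(1,x)$. Thus

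$$\mathcal W_1\big(\rho^\mu(1),\rho^\nu(1)\big)\ge\int|X^\mu(1,x)-X^\nu(1,x)|\,d\rho_0(x).$$

If $|X-x_*|\le s/16$, then $H(t,X-\xi)\cdot e_1\le2\lambda(t)-D(t,\xi)$ for every $\xi$, and the left side equals $2\lambda(t)$ for $\xi\in\Gamma$. Since $\mu(t)$ has mass at most $1$ and $\nu$ has mass $1$, we obtain

$$|X^\mu(1,x_*)-X^\nu(1,x_*)|\ge\mathcal D.$$

Next let $x\in\mathcal X$ and $|X-x|\le s/16$. We claim that

$$\Big|H(t,X-\xi)-\sum_{y\in\Gamma}\chi_y(\xi)H(t,x-y)\Big|\le CD(t,\xi).$$

The left side is at most $4\lambda(t)$, which by (5.3) suffices when $\operatorname{dist}(\xi,\Gamma)\ge h/4$. If instead $|\xi-y|<h/4$ for some $y\in\Gamma$, it equals $|H(t,X-\xi)-H(t,x-y)|$. This is also at most $C\eta(|\xi-y|-s/8)_+$, because $H(t,\cdot)$ is constant on $B(x-y,s/4)$. The claim follows.

Integrating the claim against $\mu$ and against $\nu$ gives

$$|X^\mu(1,x)-X^\nu(1,x)-\Sigma(x)|\le C\mathcal D.$$

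The distance is therefore at least $\frac12\mathcal D+\frac12(\|\Sigma\|_{L^1(\bar\rho)}-C\mathcal D)_+$, which proves the lemma. ∎

**Lemma 5.4.** *Suppose that every $a^{jk}$ is thin. Then $\|\Sigma\|_{L^1(\bar\rho)}\ge c(\tau/P)^{1/2+1/d}$. If $d=2$, then moreover $\|\Sigma\|_{L^1(\bar\rho)}\ge c\sqrt J\,\tau/P$.*

*Proof.* On $\mathcal X$ we have $\Sigma=\sum_Ic_I\theta_I$, where the sum is over the cubes in $[0,b]^d$ of levels $j_0,\dots,J$. For $z\in\Gamma$ and $I\subset[0,h]^d$ of level $j$, the coefficient is

$$c_{z+I}=\eta s_j\tau\sqrt P\,\sum_{k=1}^{q_j}A^j_{Ik}\,v_k(z),\qquad v_k=U(a^{jk}-\nu).$$

By Lemma 5.1, no $v_k$ is thin. Double counting gives at least $\varepsilon P/2$ sites $z$ at which $|v_k(z)|>\varepsilon/P$ for at least $\varepsilon q_j/2$ values of $k$. Apply Lemma 5.2 to the vector $(v_k(z))_k$ at each such site. It follows that, on level $j$ cubes of total $\bar\rho$-measure at least $\varepsilon/16$,

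$$|c_I|\ge\gamma_j:=c\,s_j\tau\sqrt{q_j/P}=c'\,4^{j(d/2-1)}\,\tau P^{-1/2-1/d}. \tag{5.4}$$

Choose unimodular numbers $\zeta_I$ with $\zeta_Ic_I=|c_I|$. Test $\Sigma$ against the sum of $\zeta_I\theta_I$ over the cubes of level $J$, which is bounded by $1$. By orthogonality and (5.1), $\|\Sigma\|_{L^1(\bar\rho)}\ge c\gamma_J$. Since $\gamma_J=c'(\tau/P)^{1/2+1/d}$, this is the first claim.

Now let $d=2$, so that all the $\gamma_j$ coincide. Put $J'=J-j_0+1\ge J/j_0$ and $B=(32J'/\varepsilon)^{1/2}$. Start from $\Phi_{j_0-1}=0$. Call a level $j$ cube $I$ *live* if $\min_I|\Phi_{j-1}|\le B$, and set

$$\Phi_j=\Phi_{j-1}+\sum_{I\text{ live, of level }j}\zeta_I\theta_I.$$

The function $\Phi_{j-1}$ is $C/s_{j-1}$-Lipschitz, so its oscillation on a level $j$ cube is at most $C$. Hence $|\Phi_j|\le B+C+1$ on live cubes, while $\Phi_j=\Phi_{j-1}$ elsewhere. By induction $|\Phi_J|\le B+C+1$.

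Orthogonality gives $\int|\Phi_{j-1}|^2d\bar\rho\le J'$. By Chebyshev's inequality, the level $j$ cubes that are not live have total measure at most $\varepsilon/32$. So at every level (5.4) holds on live cubes of total measure at least $\varepsilon/32$, and

$$\int\Sigma\,\Phi_J\,d\bar\rho=\sum_{I\text{ live}}|c_I|\int\theta_I^2\,d\bar\rho\ge cJ'\gamma_J.$$

Divide by $\sup|\Phi_J|\le C\sqrt{J'}$. ∎

Suppose that $\mu(t)$ always has at most $N$ atoms, and let $t_0$ be the initial time of the slot $T_{jk}$. Then $a(t_0)$ has at most $N\le\varepsilon P/2$ nonzero entries. By Markov's inequality, $a^{jk}$ is thin as soon as

$$\sup_{t\in T_{jk}}\ \sum_{y\in\Gamma}|a_y(t)-a_y(t_0)|\le\varepsilon^2/2. \tag{5.5}$$

*Proof of Theorem 3.3.* Let $J\ge j_0$ be least with $\tau\le\varepsilon^2h/(8L)$, and put $n=N^{1+1/d}L$. Then $\tau\asymp h/L$, so $P/\tau\asymp n$. Also $4^{Jd}\ge LN^{1/d}\ge n^{1/(d+1)}$, so $J\ge c\log n$.

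For every choice of signs, $\|\sum_y\pm\chi_y\|_{BL}\le4/h$. Hence, for $\mu\in\mathcal A(N,L)$, the left side of (5.5) is at most $4L\tau/h\le\varepsilon^2/2$. Lemmas 5.3 and 5.4 give the result. ∎

*Proof of Theorem 3.4.* Take $J=j_0$. There is a single slot, of length $\tau\asymp1$, on which $\lambda\asymp h$. Let $\mu\in\mathcal B(N,L)$. The functions $\chi_y$ are locally constant on $\{\operatorname{dist}(\cdot,\Gamma)<h/4\}$. By (5.3), the left side of (5.5) is therefore at most

$$\frac{4L}h\int_{T_{j_01}}\mu(t)\big(\{\operatorname{dist}(\cdot,\Gamma)\ge h/4\}\big)\,dt\le\frac{CL\,\mathcal D}{h^2}.$$

So either $\mathcal D\ge ch^2/L$, or (5.5) holds and Lemma 5.4 gives $\|\Sigma\|_{L^1(\bar\rho)}\ge cN^{-1/2-1/d}$. Since $h\asymp N^{-1/d}$, Lemma 5.3 concludes the proof. ∎

## 6. An application to optimal control

Consider a cost

$$\mathcal J(\mu)=\mathcal F(\rho^\mu)+\int_0^1\!\!\int f(t,y)\,d\mu(t)(y)\,dt,$$

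where $\mathcal F$ is $1$-Lipschitz for the distance $\sup_t\mathcal W_2$, and $f$ is measurable with $\|f(t,\cdot)\|_{BL}\le1$. After scaling, this covers the running and terminal Wasserstein costs of [9, Section 5], together with bounded Lipschitz staffing costs.

**Corollary 6.1.** *For $N,L\ge C_0$,*

$$\inf_{\mathcal A(N,L)}\mathcal J\le\inf_{\mathrm{Lip}_{L_0}}\mathcal J+C\,\omega\big(N^{1+1/d}L\big).$$

*For each such $N,L$, this order is attained by a problem with $f=0$ and a terminal $\mathcal W_1$ cost.*

*Proof.* Given $\nu\in\mathrm{Lip}_{L_0}$, append $f(t,y)$ to $G(t,y)$ as an extra component, constant in $x$. Section 4 uses only that $G$ is bounded and Lipschitz, and the proof of Proposition 4.1 is the same for $\mathbb R^{d+1}$-valued functions. The resulting control reproduces both terms of $\mathcal J(\nu)$ up to $C\omega(N^{1+1/d}L)$. For sharpness, take the datum of Theorem 3.3 and the target $\rho^\nu(1)$. ∎

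For instance, fix $L\ge C_0$ in the plane. The number of agents needed to guarantee an optimality gap $\delta$ then has order $\delta^{-2/3}(\log(1/\delta))^{1/3}$ as $\delta\to0$. In the class $\mathcal B(N,L)$, at least $c/(L\delta)$ agents are needed.

## 7. Concluding remarks

For Lipschitz kernels in dimension $d\ge2$, and for $N,L\ge C_0$, number and speed determine the worst-case order of the error through the single quantity $N^{1+1/d}L$. Three limitations remain.

First, the threshold $C_0$ depends on $L_0$. We do not determine the cost of atomicity when both controls obey exactly the same speed limit.

Second, the kernels in the lower bounds depend on time and on the parameters. A fixed smooth or autonomous kernel, or a reference control with a positive density, may allow better rates.

Third, the upper bound is an existence statement. The schedule depends on the whole datum, and we make no claim about computing it efficiently.

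## Appendix A. Sampling and matrix estimates

Write $\Delta(p)=p\,\omega(p)$. We use the following result.

**Theorem A.1** ([16, Theorem 1]). *For vectors $v_1,\dots,v_p$ of norm at most $1$ in a Euclidean space, there are random signs $\epsilon_i$ such that $\mathbb E\exp\big(\langle w,\sum_{i\le q}\epsilon_iv_i\rangle^2/100\big)\le2$ for all $q\le p$ and all unit vectors $w$.*

**Lemma A.2.** *Let $p\ge2$, and let $f_1,\dots,f_p:\overline\Omega\to\mathbb R^d$ satisfy $\|f_i\|_{BL}\le1$. There are random signs $\epsilon_i$ of mean zero such that*

$$\mathbb E\max_{q\le p}\Big\|\sum_{i\le q}\epsilon_if_i\Big\|\le C\Delta(p),\qquad\mathbb E\exp\sum_iw_i\epsilon_i\le e^{C|w|^2}\quad\text{for all }w\in\mathbb R^p.$$

*Proof.* Extend the $f_i$ to periodic functions with $\|f_i\|_{BL}\le C$, using a fixed period cube that contains $\overline\Omega$ in its interior. Let $(\phi_m)$ be the real trigonometric orthonormal basis of periodic vector fields, with frequencies $\xi_m$. Put $\delta=p^{-1/d}$ and

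$$f_i^\delta=\sum_me^{-\delta^2|\xi_m|^2}\hat f_{im}\,\phi_m.$$

This is a Gaussian convolution of $f_i$, so $\sup|f_i-f_i^\delta|\le C\delta$. Let $V\subset L^2(\rho_0;\mathbb R^d)$ be the span of the $p$ differences $f_i-f_i^\delta$. Define $T_0:\ell^2\oplus V\to L^2(\rho_0;\mathbb R^d)$ by

$$T_0(b,g)=\sum_m\frac{e^{-\delta^2|\xi_m|^2}}{1+|\xi_m|}\,b_m\phi_m+\delta g.$$

Then $f_i=T_0u_i$ for $u_i=\big(((1+|\xi_m|)\hat f_{im})_m,\ (f_i-f_i^\delta)/\delta\big)$, and $|u_i|\le C$ by Parseval's identity. The $\phi_m$ are uniformly bounded, so

$$\|T_0\|_{HS}^2\le C\sum_m\frac{e^{-2\delta^2|\xi_m|^2}}{(1+|\xi_m|)^2}+p\delta^2\le C\Delta(p)^2.$$

Let $E$ be the span of the pairs $v_i=(u_i,f_i)$, with the direct sum norm, and let $T$ be the second projection restricted to $E$. Then $|v_i|\le C$, $Tv_i=f_i$, and $T$ has operator norm at most $1$. Since $T$ is also the first projection followed by $T_0$, we have $\|T\|_{HS}\le C\Delta(p)$.

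Apply Theorem A.1 to constant multiples of $(v_i,e_i)\in E\oplus\mathbb R^p$, and multiply all the signs by one independent uniform sign. The partial sums are then centred and subgaussian. The components in $\mathbb R^p$ give the second assertion. The sums $W_q=\sum_{i\le q}\epsilon_iv_i$ satisfy $\mathbb Ee^{\langle w,W_q\rangle}\le e^{C_4|w|^2}$.

As in [14], let $g$ be an independent standard Gaussian vector in $T(E)$. With $\varsigma_r\le1$ the singular values of $T$,

$$\mathbb E\exp\frac{\|TW_q\|^2}{8C_4}=\mathbb E\exp\frac{\langle T^*g,W_q\rangle}{2\sqrt{C_4}}\le\mathbb Ee^{|T^*g|^2/4}=\prod_r\Big(1-\frac{\varsigma_r^2}2\Big)^{-1/2}\le e^{\|T\|_{HS}^2/2}.$$

Summing over $q$ and using Jensen's inequality gives $\mathbb E\max_q\|TW_q\|^2\le C(\log p+\Delta(p)^2)\le C\Delta(p)^2$. ∎

*Proof of Proposition 4.1.* Choose $r$ with $2^r\ge p^2$, and draw $2^r$ candidates from each $\Lambda_\alpha$, all independently. We halve them in rounds $j=r,\dots,1$. Let $\Lambda_\alpha^j$ be the empirical measure of the $2^j$ candidates present before round $j$.

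In round $j$, pair the candidates of each $\alpha$, and list the $2^{j-1}p$ pairs $(y,y')$ by increasing $\alpha$. Conditionally on the past, apply Lemma A.2 to the functions $\frac12(F_\alpha(y)-F_\alpha(y'))$. Keep $y$ if its sign is $+1$, and $y'$ otherwise. Then

$$\Lambda_\alpha^{j-1}-\Lambda_\alpha^j=2^{-j}\sum_{(y,y')}\epsilon_{(y,y')}(\delta_y-\delta_{y'}). \tag{A.1}$$

Let $Y_\alpha$ be the last survivor, so that $\Lambda_\alpha^0=\delta_{Y_\alpha}$. The increments (A.1) have mean zero, so $Y_\alpha$ has law $\Lambda_\alpha$.

For (a), the initial sampling contributes at most $p2^{-r/2}\le1$. Round $j$ contributes at most $C2^{-j}\Delta(2^{j-1}p)\le C2^{-j/2}\Delta(p)$, and these bounds sum to $C\Delta(p)$.

For a family $g=(g_\alpha)$, put $M_j(g)=\sum_\alpha\int g_\alpha\,d\Lambda_\alpha^j$. By (A.1) and Lemma A.2,

$$\mathbb E\big[e^{M_{j-1}(g)}\,\big|\,\text{past}\big]\le\exp M_j\big(g+C_52^{-j}g^2\big). \tag{A.2}$$

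Part (b) follows from (A.2), the bound $M_j(g^2)\le\sum_\alpha\|g_\alpha\|_\infty^2$, and Hoeffding's lemma for $M_r(g)$.

For (c), let $0\le g\le\min\{1/(4C_5),1/2\}$. Define $g^{(0)}=g$ and $g^{(j)}=g^{(j-1)}+C_52^{-j}(g^{(j-1)})^2$. By induction $g^{(j)}\le(2-2^{-j})g$, so (A.2) gives $\mathbb Ee^{M_0(g)}\le\mathbb Ee^{M_r(2g)}$. By independence and the inequality $e^u\le1+2u$ on $[0,1]$, the last quantity is at most $\exp(4\sum_\alpha\int g_\alpha\,d\Lambda_\alpha)$. ∎

*Proof of Lemma 5.1.* Let $\varepsilon\le1/6$. For $w\in[1,2]^P$ put $\nu=w/\sum_yw_y$. Suppose that $a$ and $v=U(a-\nu)$ are both thin.

Discarding their small entries shows that $\nu=a-\operatorname{Re}U^*v$ lies within $2\varepsilon/\sqrt P$ of a real subspace of dimension $k\le3\varepsilon P\le P/2$. Hence $w$ lies within $4\varepsilon\sqrt P$ of that subspace. The subspace is determined by the two sets of large entries, so there are at most $4^P$ possibilities.

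A Euclidean ball of radius $\sqrt P$, in any dimension, has volume at most $e^{\pi P}$. Since $|w|\le2\sqrt P$, the set of all such $w$ has volume at most

$$4^Pe^{2\pi P}\max_{k\le P/2}2^k(4\varepsilon)^{P-k}\le\big(4e^{2\pi}\sqrt{8\varepsilon}\big)^P.$$

This is less than $1$ for small $\varepsilon$, so some $w\in[1,2]^P$ lies outside the set. ∎

*Proof of Lemma 5.2.* Take independent uniform rows $R_u\in\{\pm1\}^q$. For a real unit vector $v$ we have $\mathbb E\langle R_u,v\rangle^4\le3$, so the Paley–Zygmund inequality gives $\mathbb P(|\langle R_u,v\rangle|\ge1/2)\ge3/16$. This event is a disjoint union of two half-spaces.

For a class of sets of VC dimension $k$, the expected maximal difference between probabilities and frequencies in $q'$ independent samples is at most an absolute multiple of $\sqrt{k/q'}$ [22, Theorem 8.3.23]. Half-spaces in $\mathbb R^q$ have $k=q+1$. So for $q'\ge q_0q$ there is a realization in which the event has frequency at least $1/8$ for every real unit vector $v$.

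For complex $v$, apply this to its real or imaginary part, whichever has norm at least $|v|/\sqrt2$. ∎
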